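\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Preemptive Coflow Scheduling in Heterogeneous Parallel Networks: A 9.21-Approximation for Divisible Coflows and a Tight Bound for Indivisible Coflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a group of data transfers that completes when its last transfer does. We study how to minimize the total weighted completion time of coflows on $m$ parallel network cores with speeds $s_1,\ldots,s_m$. Release times are arbitrary, each flow uses a single core, and transmission may be preempted at any time. For divisible coflows, whose flows may use different cores, we give a deterministic $9.21$-approximation algorithm. This improves on Chen's ratio $O(\log m/\log\log m)$ and on the recent constant $32$. For indivisible coflows, whose flows must share a core, we determine the approximation threshold. With $\sigma=\sum_k s_k/\max_k s_k\le m$, the ratio $(2+\epsilon)\sigma$ is achievable, and the ratio $(2-\epsilon)\sigma$ is NP-hard for every fixed speed vector when the number of ports is part of the input. We also obtain the optimal ratio $2+\epsilon$ for divisible coflows whose individual flows are sufficiently small.
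\end{abstract}

\section{Introduction}\label{sec:intro}
Data-parallel applications in a data center alternate between computation and communication. A computation stage usually cannot begin until all of its input has arrived, so the application is affected by the finishing time of a whole group of flows. Such a group is called a coflow~\cite{CS12}.

Large data centers often run several generations of network cores side by side~\cite{HXN20}. In such a heterogeneous parallel network, a scheduler chooses both a core and transmission times for each flow. We consider the two problems studied by Chen~\cite{Chen22}. An \emph{indivisible} coflow must send all its flows through one core. A \emph{divisible} coflow may use several cores, but each of its flows still uses only one. In both problems the objective is the total weighted completion time.

\subsection{Related Work}
On a single core, coflow scheduling contains concurrent open shop scheduling and is NP-hard to approximate within $2-\epsilon$~\cite{SS13}. When time is divided into unit slots, the ratios $4$ without release times and $5$ with release times~\cite{AKPY20,SG18} were improved in~\cite{RS25}, and then to $2.77$ and $3.17$ in~\cite{CFK26}. When preemption is allowed at arbitrary times, as it is here, the ratio $2+\epsilon$ is known~\cite{CKPYY19,LLM25}. On $m$ identical cores with release times, Chen~\cite{Chen22id} obtained $6-2/m$ for divisible coflows and $4m+1$ for indivisible coflows.

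For heterogeneous cores, Huang \textit{et al.}~\cite{HXN20} gave an $O(m)$-approximation for one coflow. For many coflows, Chen~\cite{Chen22} gave the ratio $O(\log m/\log\log m)$ in the divisible case and $O(m(\log m/\log\log m)^2)$ in the indivisible case. Building on~\cite{Chen25}, Chen~\cite{Chen26} recently reduced the divisible ratio to $8\min\{\Delta,4\}\le 32$, where $\Delta$ is the largest number of flows at a port. This is the closest earlier work. An intermediate preprint~\cite{Chen23} announced the ratios $2+\epsilon$ and $3+\epsilon$. Its analysis is not valid, as we explain in Section~\ref{sec:results}.

\subsection{Our Contributions}
Let $\sigma$ be the total speed of the cores divided by the largest speed. All our algorithms are deterministic, allow arbitrary release times, and produce preemptive schedules. They run in polynomial time for fixed $\epsilon>0$.
\begin{itemize}
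\item For indivisible coflows, we give a $(2+\epsilon)\sigma$-approximation (Theorem~\ref{thm:indiv}). For every fixed speed vector and an unrestricted number of ports, the ratio $(2-\epsilon)\sigma$ is NP-hard (Theorem~\ref{thm:hard}). In particular, the best ratio in terms of $m$ alone is $2m$, up to $\epsilon$. The algorithm is a simple use of a known single-core method; the main point is that it is optimal.
\item For divisible coflows, we give a $9.21$-approximation (Theorem~\ref{thm:div}). This is our main result. It holds even if the transmission times of a flow on different cores are unrelated.
\item For divisible coflows, we obtain the ratio $2+\epsilon$ if each flow, even on the slowest core, takes at most an $(\epsilon/16)^4$ fraction of a simple lower bound on the completion time of its coflow. No constant below $2$ is possible for this class unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:fine}).
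\end{itemize}

The algorithms of~\cite{Chen22,Chen26} divide the flows into batches and solve a makespan problem for each batch. Our algorithm for divisible coflows chooses the core and the time window of every flow in one rounding step, and it rounds bandwidth shares in place of transmission times. A coflow can therefore be guaranteed to finish in the middle of a window. Its deadline is chosen so that the expected value is linear in the solution of the relaxation.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and states two known tools. Sections~\ref{sec:indiv} and~\ref{sec:div} treat indivisible and divisible coflows, respectively. Section~\ref{sec:results} compares the guarantees with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
The network is a set $\mathcal M$ of $m$ cores. Each core is an $N\times N$ non-blocking switch with input ports $\mathcal I$ and output ports $\mathcal J$. The links of core $k$ have speed $s_k>0$. We write $s_{\min}$ and $s_{\max}$ for the extreme speeds, $S=\sum_k s_k$, and $\sigma=S/s_{\max}$.

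Each coflow $f\in\mathcal F$ is a nonempty set of flows, with a weight $w_f>0$ and a release time $r_f\ge0$. A flow $e=(i,j,f)$ carries $d_e>0$ units of data from input $i$ to output $j$. We write $e\in f$, and $e\ni v$ if $v\in\{i,j\}$. Its transmission time on core $k$ is $p_{ek}=d_e/s_k$. All data are rational.

A schedule assigns each flow to one core. For indivisible coflows, the flows of a coflow must receive the same core. At any time, a core transmits a set of released flows, no two of which share a port. Transmission can be interrupted at any time and resumed on the same core at no cost. The completion time $C_f$ is the time at which the last flow of $f$ finishes. We write $\OPT$ for the minimum of $\sum_f w_fC_f$.

Fix a rational $\eta\in(0,1/16]$. Let $p_{\min}=\min_{e,k}p_{ek}$ and $H=\max_f r_f+\sum_e\max_k p_{ek}$. After the last release, any period in which all cores are idle can be removed. Hence some optimal schedule has all completion times in $[p_{\min},H]$. Let the grid $0=t_0<t_1<\cdots<t_L$ consist of zero, the release times, and the numbers $p_{\min}(1+\eta)^i$, $i=0,1,\ldots$, up to the first one that is at least $H$. It has polynomial size. Rounding a number in $[p_{\min},H]$ up to the grid multiplies it by at most $1+\eta$.

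The first tool is the theorem on preemptive open shops, a form of the Birkhoff--von Neumann decomposition.

\begin{lem}[Gonzalez and Sahni~\cite{GS76}]\label{lem:bvn}
If the transmission times of some flows on one core sum to at most $T$ at every port, then a preemptive schedule of length at most $T$ for them can be found in polynomial time.
\end{lem}

We may therefore describe a schedule by giving each flow a piecewise constant \emph{share} of the bandwidth of its core, provided that the shares at each port of each core always sum to at most $1$. Applying Lemma~\ref{lem:bvn} between consecutive breakpoints gives a valid schedule that sends the same data in each of these intervals.

The second tool is a special case of the rounding theorem of Karp \textit{et al.}~\cite{KLR87}. It is also the rounding used in~\cite{Chen26}. We include the proof for completeness.

\begin{lem}\label{lem:round}
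Suppose that each flow has its own finite set of options $o$, with values $x_o\ge0$ that sum to $1$. Each option has a size $q_o\in[0,1]$ and belongs to at most two sets called rows. The load of a row $R$ is $\sum_{o\in R}q_ox_o$. In polynomial time, we can choose one option per flow so that the total size chosen in each row exceeds its load by at most $2$.
\end{lem}
\begin{proof}
We modify $x$ in rounds. Call $o$ fractional if $0<x_o<1$; other values are never changed again. All rows start active. A round begins by deactivating each row in which $\sum(1-x_o)\le2$, where the sum is over its fractional options.

Suppose there are $a>0$ fractional options, belonging to $b$ flows, and $c$ rows remain active. The sum of $1-x_o$ over all fractional options is $a-b>0$. Each option is in at most two rows, so $c<a-b$. Consider the polytope of vectors in $[0,1]^a$ that preserve the $b$ flow sums and the $c$ active loads. It contains the current vector, and each of its vertices has at most $b+c<a$ fractional coordinates. We move to a vertex and repeat.

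Every round reduces the number of fractional options. A row keeps its initial load while it is active. Afterwards its load grows by at most $\sum q_o(1-x_o)\le2$, where the sum is taken over its fractional options at deactivation.
\end{proof}

\section{Approximation Algorithm for Indivisible Coflow Scheduling}\label{sec:indiv}
We relax the network to a single core of speed $S$, which gives the following linear program.
\begin{subequations}\label{lp1}
\begin{align}
\min\quad & \sum_f w_f\sum_{l=1}^L t_ly_{fl} \tag{\ref{lp1}}\\
\text{s.t.}\quad & \sum_l y_{fl}=1,\quad \sum_l x_{el}=1 && \forall f,\ \forall e \label{1a}\\
& \sum_{u\le l}y_{fu}\le\sum_{u\le l}x_{eu} && \forall f,\ \forall e\in f,\ \forall l \label{1b}\\
& \sum_{e\ni v}d_ex_{el}\le S(t_l-t_{l-1}) && \forall v\in\mathcal I\cup\mathcal J,\ \forall l \label{1c}\\
& x_{el}=0 && \text{if } e\in f \text{ and } t_{l-1}<r_f \label{1d}\\
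& x,y\ge0. \notag
\end{align}
\end{subequations}
Here $y_{fl}$ indicates that $C_f\in(t_{l-1},t_l]$, and $x_{el}$ is the fraction of $e$ sent in this interval. Constraint~\eqref{1a} requires everything to finish, and~\eqref{1b} prevents a coflow from finishing before its flows. Constraint~\eqref{1c} is the capacity of a port over all cores. Constraint~\eqref{1d} is valid because $r_f$ is a grid point. Thus the optimal value is at most $(1+\eta)\OPT$, for both indivisible and divisible coflows.

We round by stretching time, following Queyranne and Sviridenko~\cite{QS02} and Chowdhury \textit{et al.}~\cite{CKPYY19}. For $\alpha\in(0,1]$, let $P_f(\alpha)$ be the smallest $t_l$ with $\sum_{u\le l}y_{fu}\ge\alpha$.

\begin{algorithm}[ht]
\caption{fastest-core-scheduling}\label{alg1}
\begin{algorithmic}[1]
\STATE compute an optimal solution $(x,y)$ of LP~\eqref{lp1}
\STATE choose $\alpha\in(0,1]$ minimizing $\sum_f w_fP_f(\alpha)/\alpha$, and set $D_f=P_f(\alpha)/\alpha$
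\STATE form the \emph{aggregate schedule}: until $e$ is finished, its data rate in $(t_{l-1}/\alpha,t_l/\alpha]$ is $d_ex_{el}/(t_l-t_{l-1})$
\STATE multiply all times by $\sigma$, divide all rates by $\sigma$, and run the result on a fastest core
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:agg}
The aggregate schedule is computed in polynomial time. It has total rate at most $S$ at each port and sends each coflow $f$ within $[r_f,D_f]$. Moreover, $\sum_f w_fD_f\le2(1+\eta)\OPT$ in both problems.
\end{lem}
\begin{proof}
The functions $P_f$ are left-continuous step functions. The minimum in line 2 is therefore attained at one of the positive partial sums $\sum_{u\le l}y_{fu}$, and we can try all of them. The rate bound follows from~\eqref{1c}. Release times are respected by~\eqref{1d} and $\alpha\le1$. By time $t_l/\alpha$, flow $e$ has been offered enough bandwidth for $d_e\sum_{u\le l}x_{eu}/\alpha$ units of data, so by~\eqref{1b} it finishes by $D_f$.

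If $\alpha$ were drawn with density $2\alpha$, we would have
\[
\mathbb E\bigl[P_f(\alpha)/\alpha\bigr]=2\int_0^1P_f(\alpha)\,d\alpha=2\sum_l t_ly_{fl}.
\]
The choice in line 2 is at least as good as this average.
\end{proof}

After line 4, the total rate at a port is at most $S/\sigma=s_{\max}$, and $f$ is sent within $[r_f,\sigma D_f]$. Taking $\eta\le\epsilon/2$ gives the following theorem.

\begin{thm}\label{thm:indiv}
For every fixed $\epsilon>0$, Algorithm~\ref{alg1} is a deterministic polynomial-time $(2+\epsilon)\sigma$-approximation for preemptive indivisible coflow scheduling with arbitrary release times. The same guarantee holds for divisible coflows.
\end{thm}

\subsection{A Matching Lower Bound}\label{sec:hard}
Algorithm~\ref{alg1} leaves all cores but one idle. We show that its ratio nevertheless cannot be improved. We turn vertices into coflows and hyperedges into ports, as in the hardness proofs for concurrent open shop~\cite{BK10,SS13}. The starting point is the following result, in which the vertex weights sum to $1$.

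\begin{lem}[Guruswami and Lee~\cite{GL18}]\label{lem:GL}
For all integers $Q,K\ge2$ and every $\mu>0$, it is NP-hard to distinguish the following two cases for a $QK$-uniform hypergraph.
\begin{itemize}
\item Yes: the vertices have a $K$-coloring in which every color occurs at least $Q-1$ times in every hyperedge.
\item No: every vertex set of weight at least $\mu$ contains a hyperedge.
\end{itemize}
\end{lem}

Fix the speeds $s_1,\ldots,s_m$ and an integer $n\ge1$. The value $n=1$ suffices here; larger values are used in Section~\ref{sec:fine}. A \emph{bundle} consists of $n$ flows of size $s_k/n$ for each $k\in\mathcal M$. These flows share an input port, and each has its own new output port. A bundle has total size $S$.

Given a hypergraph, create one input port for each hyperedge. For each vertex, create a coflow with the weight of the vertex and release time zero. Each occurrence of the vertex in a hyperedge gives this coflow a bundle at the port of that hyperedge. Each coflow also has one bundle at a private input port, so that it is nonempty. Finally, add unused ports to make the switch square.

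\begin{lem}\label{lem:yes}
In the Yes case, $\OPT\le(Q+K)(K/2+m)$ in both problems.
\end{lem}
\begin{proof}
A color occurs at most $QK-(K-1)(Q-1)\le Q+K$ times in a hyperedge. By Lemma~\ref{lem:bvn}, core $k$ can send all coflows of one color in time $(Q+K)S/s_k$. Assign each color independently to core $k$ with probability $s_k/S$, and let each core process its colors in uniformly random order. The expected finishing time of any given color is at most
\[
\sum_k\frac{s_k}{S}\cdot\frac{(Q+K)S}{s_k}\left(1+\frac{K-1}{2}\cdot\frac{s_k}{S}\right)
=(Q+K)\left(m+\frac{K-1}{2}\right).
\]
Every coflow uses one core, and the weights sum to $1$.
\end{proof}

\begin{lem}\label{lem:no}
In the No case, $\OPT\ge(1-m\mu)QK\sigma$ for indivisible coflows, and $\OPT\ge(1-\mu)QK$ for divisible coflows.
\end{lem}
\begin{proof}
The port of a hyperedge must send $QKS$ units of data. On one core this takes at least $QK\sigma$ time. In an indivisible schedule, the coflows that finish on a given core before time $QK\sigma$ therefore contain no hyperedge, and their weight is less than $\mu$. Summing over the cores, a weight of at least $1-m\mu$ finishes at time $QK\sigma$ or later.

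Even with all cores, the port of a hyperedge needs $QK$ time. So in a divisible schedule, the coflows that finish before time $QK$ have weight less than $\mu$.
\end{proof}

For indivisible coflows, the ratio between the bounds in the two lemmas is
\[
2\sigma\cdot\frac{1-m\mu}{(1+K/Q)(1+2m/K)}.
\]
With $Q=K^2$ and $\mu=1/K$, it tends to $2\sigma$ as $K\to\infty$. A sufficiently large constant $K$ gives the following theorem.

\begin{thm}\label{thm:hard}
Fix any rational speeds $s_1,\ldots,s_m>0$ and any $\epsilon\in(0,1)$. When the number of ports is part of the input, it is NP-hard to approximate indivisible coflow scheduling within $(2-\epsilon)\sigma$, even if all release times are zero.
\end{thm}

\section{Approximation Algorithm for Divisible Coflow Scheduling}\label{sec:div}
For divisible coflows we use a relaxation that distinguishes the cores. It is a two-port version of the interval-indexed relaxation used by Correa, Skutella and Verschae~\cite{CSV12} for scheduling orders.
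\begin{subequations}\label{lp2}
\begin{align}
\min\quad & \sum_f w_f\sum_{l=1}^L t_ly_{fl} \tag{\ref{lp2}}\\
\text{s.t.}\quad & \sum_l y_{fl}=1 && \forall f \label{2a}\\
& \sum_k x_{ekl}=y_{fl} && \forall f,\ \forall e\in f,\ \forall l \label{2b}\\
& \sum_{u\le l}\sum_{e\ni v}p_{ek}x_{eku}\le t_l && \forall v\in\mathcal I\cup\mathcal J,\ \forall k,\ \forall l \label{2c}\\
& x_{ekl}=0 && \text{if } e\in f \text{ and } r_f+p_{ek}>t_l \label{2d}\\
& x,y\ge0. \notag
\end{align}
\end{subequations}
Again $y_{fl}$ indicates that $C_f\in(t_{l-1},t_l]$. The variable $x_{ekl}$ indicates that $e$ uses core $k$ and that its coflow completes in this interval. Constraints~\eqref{2a} and~\eqref{2b} select an interval for every coflow and a core for every flow. Constraint~\eqref{2c} bounds the work of the coflows that are complete by time $t_l$. Constraint~\eqref{2d} excludes a core on which the flow cannot finish in time. For an optimal solution, put $\bar C_f=\sum_l t_ly_{fl}$. Then
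\begin{equation}\label{eq:lp}
\sum_f w_f\bar C_f\le(1+\eta)\OPT.
\end{equation}

The rounding has two parameters: a threshold $\alpha\in(0,1]$ and an offset $\xi>0$. Let $\tau_b=\xi4^b$ for $b\in\mathbb Z$. \emph{Window} $b$ is the interval $(\tau_b/3,\,4\tau_b/3]$. It has length $\tau_b$, and the windows partition $(0,\infty)$. We plan the schedule on this time axis and then stretch it by the factor
\[
\lambda(\alpha)=2+1/\alpha.
\]

For $t>0$, let $b(t)$ be the index $b$ with $\tau_{b-1}<t\le\tau_b$, and write $\tau(t)=\tau_{b(t)}$. The part of the fractional solution that completes at time $t$ will be served in window $b(t)$. For a tentative deadline $\theta\ge0$, define
\begin{equation}\label{eq:g}
z(\theta,t)=\min\left\{\theta-\frac{\tau(t)}3,\ \tau(t)\right\},\qquad
g_\xi(\theta,t)=
\begin{cases}
z(\theta,t)/\tau(t)&\text{if } z(\theta,t)\ge t,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
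When it is positive, $z(\theta,t)$ is the length of the part of window $b(t)$ before the deadline. Thus $g_\xi$ is the available fraction of the window, counted only once a transmission of length $t$ fits into it. The deadline of coflow $f$ is
\begin{equation}\label{eq:theta}
\theta_f(\alpha,\xi)=\min\{\theta\ge0: G_f(\theta)\ge\alpha\},
\qquad\text{where}\quad G_f(\theta)=\sum_l y_{fl}\,g_\xi(\theta,t_l).
\end{equation}
The function $G_f$ is nondecreasing and right-continuous, and it rises from $0$ to $1$. It is piecewise linear with at most $2L$ breakpoints. So the minimum exists, and for rational parameters it is computed in polynomial time.

Let $\mathcal P$ be the set of pairs $(\alpha,\xi)$ of integer powers of $1+\eta$ with $\eta/2\le\alpha\le1$ and $1\le\xi\le5$. Its size depends only on $\eta$.

\begin{algorithm}[ht]
\caption{window-share-scheduling}\label{alg2}
\begin{algorithmic}[1]
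\STATE compute an optimal solution $(x,y)$ of LP~\eqref{lp2}
\STATE choose $(\alpha,\xi)\in\mathcal P$ minimizing $\lambda(\alpha)\sum_f w_f\theta_f(\alpha,\xi)$; write $\lambda$ and $\theta_f$ for the resulting values
\FOR{all $f$, $e\in f$, $k$ and $l$ with $x_{ekl}\,g_\xi(\theta_f,t_l)>0$}
\STATE give $e$ an option $(k,l)$ with value $x_{ekl}\,g_\xi(\theta_f,t_l)/G_f(\theta_f)$ and size $q_{ekl}=p_{ek}/z(\theta_f,t_l)$
\STATE put this option in row $(v,k,b(t_l))$ for each of the two ports $v$ of $e$
\ENDFOR
\STATE choose one option for every flow by Lemma~\ref{lem:round}
\FOR{all $f$ and $e\in f$, with chosen option $(k,l)$}
\STATE give $e$ the share $q_{ekl}/\lambda$ on core $k$, from time $\lambda\tau(t_l)/3$ for a duration of $\lambda z(\theta_f,t_l)$
\ENDFOR
\STATE convert the shares into a schedule by Lemma~\ref{lem:bvn}
\end{algorithmic}
\end{algorithm}

The first two lemmas show that the algorithm meets the stretched deadlines.

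\begin{lem}\label{lem:options}
The option values of each flow sum to $1$, every size is at most $1$, and every row has load at most $1/\alpha$.
\end{lem}
\begin{proof}
The first claim follows from~\eqref{2b} and the definition of $G_f$. For every option, \eqref{2d} and~\eqref{eq:g} give $p_{ek}\le t_l\le z(\theta_f,t_l)$, which proves the second.

Consider an option in row $(v,k,b)$. In the product of its size and its value, the duration cancels:
\[
\frac{p_{ek}}{z(\theta_f,t_l)}\cdot\frac{x_{ekl}\,z(\theta_f,t_l)}{\tau_b\,G_f(\theta_f)}
\le\frac{p_{ek}x_{ekl}}{\alpha\tau_b}.
\]
All options in this row have $t_l\le\tau_b$. By~\eqref{2c}, the numerators $p_{ek}x_{ekl}$ sum to at most $\tau_b$.
\end{proof}

\begin{lem}\label{lem:feasible}
Algorithm~\ref{alg2} returns a feasible schedule with $C_f\le\lambda\theta_f$ for every coflow $f$.
\end{lem}
\begin{proof}
Let $(k,l)$ be the option chosen for $e\in f$, and put $b=b(t_l)$ and $z=z(\theta_f,t_l)$. The flow uses only core $k$, where it receives $(q_{ekl}/\lambda)\cdot\lambda z=p_{ek}$ units of transmission time. Since $\lambda\ge3$, it starts at time $\lambda\tau_b/3\ge\tau_b\ge t_l\ge r_f$, where the last step uses~\eqref{2d}. Since $z\le\theta_f-\tau_b/3$, it ends by time $\lambda\theta_f$.

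Since $z\le\tau_b$, the flow stays within window $b$ stretched by $\lambda$. The stretched windows are disjoint, so the flows that use port $v$ of core $k$ at a given time all come from one row. By Lemmas~\ref{lem:round} and~\ref{lem:options}, their sizes sum to at most $1/\alpha+2=\lambda$. Their shares therefore sum to at most $1$.
\end{proof}

We bound the deadlines by averaging over the parameters. Random offsets for geometric intervals are a standard device; see Chakrabarti \textit{et al.}~\cite{CPS96}. Let
\[
\kappa=\left(\int_0^1\frac{d\alpha}{\lambda(\alpha)}\right)^{-1}=\frac4{2-\ln3},
\qquad
\rho=\frac{23\kappa}{8\ln4}=\frac{23}{2(2-\ln3)\ln4}<9.204.
\]

\begin{lem}\label{lem:average}
Let $\alpha$ have density $\kappa/\lambda(\alpha)$ on $(0,1]$. Independently, let $\xi=4^U$ with $U$ uniform on $[0,1)$. Then $\mathbb E[\lambda(\alpha)\theta_f(\alpha,\xi)]=\rho\,\bar C_f$ for every coflow $f$.
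\end{lem}
\begin{proof}
First fix $\xi$. We have $\theta_f(\alpha,\xi)>\theta$ exactly when $\alpha>G_f(\theta)$. Using~\eqref{2a}, we get
\begin{align}
\mathbb E_\alpha[\lambda(\alpha)\theta_f(\alpha,\xi)]
&=\kappa\int_0^1\theta_f(\alpha,\xi)\,d\alpha
=\kappa\int_0^\infty\bigl(1-G_f(\theta)\bigr)\,d\theta\notag\\
&=\kappa\sum_l y_{fl}\int_0^\infty\bigl(1-g_\xi(\theta,t_l)\bigr)\,d\theta.\label{eq:linear}
\end{align}
For $t>0$ and $\tau=\tau(t)$, definition~\eqref{eq:g} gives
\begin{equation}\label{eq:area}
\int_0^\infty\bigl(1-g_\xi(\theta,t)\bigr)\,d\theta
=\frac\tau3+t+\int_t^\tau\Bigl(1-\frac z\tau\Bigr)dz
=\frac{5\tau}6+\frac{t^2}{2\tau}.
\end{equation}
Now let $\xi$ be random. Then $\log_4(\tau/t)$ is uniform on $[0,1)$, so $\mathbb E[\tau/t]=3/\ln4$ and $\mathbb E[t/\tau]=3/(4\ln4)$. The expectation of~\eqref{eq:area} is
\[
\left(\frac52+\frac38\right)\frac t{\ln4}=\frac{23\,t}{8\ln4}.
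\]
Substituting this into~\eqref{eq:linear} proves the lemma.
\end{proof}

\begin{lem}\label{lem:grid}
Some $(\alpha,\xi)\in\mathcal P$ satisfies $\lambda(\alpha)\sum_f w_f\theta_f(\alpha,\xi)\le(1+\eta)^3\rho\sum_f w_f\bar C_f$.
\end{lem}
\begin{proof}
In Lemma~\ref{lem:average}, the density of $\alpha$ is at most $\kappa\alpha$. Hence $\Pr[\alpha<\eta]\le\kappa\eta^2/2\le\eta/(1+\eta)$. Conditioning on $\alpha\ge\eta$ shows that some pair in $[\eta,1]\times[1,4)$ has value at most $(1+\eta)\rho\sum_f w_f\bar C_f$.

Round $\alpha$ down to a power of $1+\eta$. No deadline increases, and $\lambda(\alpha)$ grows by a factor of at most $1+\eta$.

Next, note that $g_\xi(\theta,t)$ is nonincreasing in $t$. For $t<t'$ with $b(t)=b(t')$, this is immediate from~\eqref{eq:g}. If $b(t)<b(t')$ and $g_\xi(\theta,t')>0$, then $\theta>\tau(t')/3\ge4\tau(t)/3$, so $g_\xi(\theta,t)=1$. Consequently, for every $c\ge1$,
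\[
g_{c\xi}(c\theta,t)\ge g_{c\xi}(c\theta,ct)=g_\xi(\theta,t),
\]
and so $\theta_f(\alpha,c\xi)\le c\,\theta_f(\alpha,\xi)$. Rounding $\xi$ up to a power of $1+\eta$ thus costs at most one more factor $1+\eta$. The rounded pair lies in $\mathcal P$.
\end{proof}

By Lemmas~\ref{lem:feasible} and~\ref{lem:grid} and inequality~\eqref{eq:lp}, the schedule costs at most $(1+\eta)^4\rho\cdot\OPT$. For $\eta=10^{-4}$ this factor is below $9.21$. Every step takes polynomial time, and the relation $p_{ek}=d_e/s_k$ was never used. We have proved the following theorem.

\begin{thm}\label{thm:div}
Algorithm~\ref{alg2} is a deterministic polynomial-time $9.21$-approximation for preemptive divisible coflow scheduling in heterogeneous parallel networks with arbitrary release times. The guarantee remains valid for arbitrary positive rational transmission times $p_{ek}$.
\end{thm}

\subsection{An Extension for Small Flows}\label{sec:fine}
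We return to $p_{ek}=d_e/s_k$. When flows are small, the aggregate schedule of Section~\ref{sec:indiv} can be distributed over the cores with almost no loss. Rohwedder and Schnaars~\cite{RS25} use iterated rounding for a related asymptotic result on one core with unit time slots. Let
\[
h_f=\max_{e\in f}\frac{d_e}{s_{\min}},\qquad
\Lambda_f=r_f+\frac1S\max_v\sum_{e\in f,\ e\ni v}d_e.
\]
The number $\Lambda_f$ is a lower bound both on $C_f$ and on the deadline $D_f$ of Lemma~\ref{lem:agg}. An instance is \emph{$\delta$-fine} if $h_f\le\delta\Lambda_f$ for every $f$.

\begin{lem}\label{lem:fine}
In polynomial time, we can find a divisible schedule in which every coflow $f$ satisfies
\[
C_f\le(1+3\eta)(1+\eta)^2\max\{D_f,\ h_f/\eta^4\}.
\]
\end{lem}
\begin{proof}
Put $a_b=(1+\eta)^b$ for $b\in\mathbb Z$. Let $b_f$ be the smallest index with $a_{b_f}\ge\max\{D_f,h_f/\eta^4\}$. For $e\in f$ and each $b$ with $\eta^2a_{b_f}\le a_b\le a_{b_f}$, let $\varphi_{eb}$ be the fraction of $e$ that the aggregate schedule sends in $(a_{b-1},a_b]$. Set $\varphi_{eb}=0$ for all other $b$. The remaining fraction of $e$ is sent before time $\eta^2a_{b_f}$, and we add it to $\varphi_{eb_f}$. All data added to index $b$ in this way were sent before time $\eta^2a_b$. Hence, for every port $v$,
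\[
\sum_{e\ni v}d_e\varphi_{eb}\le S(a_b-a_{b-1})+S\eta^2a_b\le S(\eta+\eta^2)a_b.
\]

For each $b$ with $\varphi_{eb}>0$ and each core $k$, give $e$ an option with value $\varphi_{eb}s_k/S$ and size $p_{ek}/(\eta^2a_b)$. Put it in row $(v,k,b)$ for both ports $v$ of $e$. The values of a flow sum to $1$. The sizes are at most $1$, because $p_{ek}\le h_f\le\eta^4a_{b_f}\le\eta^2a_b$. By the displayed inequality, each row has load at most $(\eta+\eta^2)/\eta^2$.

After applying Lemma~\ref{lem:round}, the transmission times chosen in row $(v,k,b)$ sum to at most $(\eta+3\eta^2)a_b$. This is the length of the interval $((1+3\eta)a_b,(1+3\eta)a_{b+1}]$. Each core sends its flows of index $b$ in that interval, by Lemma~\ref{lem:bvn}. Release times are respected, since $\varphi_{eb}>0$ implies $r_f\le a_b$. Coflow $f$ finishes by time $(1+3\eta)a_{b_f+1}$, and the minimality of $b_f$ gives the claimed bound.
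\end{proof}

\begin{thm}\label{thm:fine}
For every fixed rational $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm finds a preemptive divisible schedule of cost at most
\[
(2+\epsilon)\OPT+O(\epsilon^{-4})\sum_f w_fh_f.
\]
On $(\epsilon/16)^4$-fine instances, its cost is at most $(2+\epsilon)\OPT$. For every fixed speed vector and every fixed $\delta>0$, it is NP-hard to approximate $\delta$-fine instances with an unrestricted number of ports within $2-\epsilon$.
\end{thm}
\begin{proof}
Take $\eta=\epsilon/16$, so that $2(1+3\eta)(1+\eta)^3\le2+\epsilon$. The first claim follows from Lemmas~\ref{lem:agg} and~\ref{lem:fine}. On an $\eta^4$-fine instance we have $h_f/\eta^4\le\Lambda_f\le D_f$, which gives the second claim.

For the last claim, use the construction of Section~\ref{sec:hard} with $n\ge s_{\max}/(\delta s_{\min})$. Then $h_f\le\delta$ and $\Lambda_f\ge1$, so the instance is $\delta$-fine. With $Q=K^2$ and $\mu=1/K$, the ratio between the divisible bounds in Lemmas~\ref{lem:no} and~\ref{lem:yes} tends to $2$.
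\end{proof}

\section{Results and Discussion}\label{sec:results}
Table~\ref{tab} compares the guarantees for heterogeneous cores with arbitrary release times. The case $\Delta=1$ is trivial, and for $\Delta\ge2$ the ratio of~\cite{Chen26} is at least $16$. In the special case of divisible coflows on identical cores, the ratio $6-2/m$ of~\cite{Chen22id} remains smaller than $9.21$. The optical cores also treated in~\cite{Chen25,Chen26} are outside our model.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & Indivisible & Divisible\\
\hline
Chen~\cite{Chen22} & $O(m(\log m/\log\log m)^2)$ & $O(\log m/\log\log m)$\\
Chen~\cite{Chen26} & --- & $8\min\{\Delta,4\}$\\
This paper, algorithms & $(2+\epsilon)\sigma$ & $\min\{9.21,\ (2+\epsilon)\sigma\}$\\
This paper, hardness for any fixed speeds & $(2-\epsilon)\sigma$ & $2-\epsilon$\\
\hline
\end{tabular}
\caption{Approximation ratios for the total weighted completion time.}\label{tab}
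\end{table}

The table omits the ratios $2+\epsilon$ (zero release times) and $3+\epsilon$ (arbitrary release times) announced in~\cite{Chen23}. Both the randomized and the deterministic analysis there replace the expected maximum of the flow completion times by the maximum of their expectations. These can be far apart. Take $m$ unit-speed cores and one coflow with $m$ unit flows from one input to distinct outputs, so that $\OPT=1$. Spreading every flow evenly over the cores is optimal for the relaxation of~\cite{Chen23}. Its independent rounding then throws $m$ balls into $m$ bins, and the expected completion time is $\Theta(\log m/\log\log m)$.

Moreover, no rounding can achieve a factor close to $2$ against that relaxation, which charges a flow its mean busy time plus half its total transmission time. Take one core of speed $1$, $n^2$ cores of speed $1/n$, and one coflow with $n$ unit flows from one input to distinct outputs. Either some flow uses a slow core or all flows use the fast core, so $\OPT=n$. The relaxation can send half of each flow on the fast core evenly during $[0,n/2]$, and the other half on the slow cores during $[0,1]$. Its value is at most $n/8+n/4+O(1)$, so its gap is at least $8/3-o(1)$. The later paper~\cite{Chen26} does not list these two ratios in its account of known results.

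\section{Concluding Remarks}\label{sec:conclusion}
For preemptive scheduling in heterogeneous parallel networks, indivisible coflows have approximation threshold exactly $2\sigma$ unless $\mathrm P=\mathrm{NP}$. The lower bound needs many ports, so it does not exclude better guarantees in terms of $N$. Divisible coflows admit the ratio $9.21$ in general and the optimal ratio $2+\epsilon$ on sufficiently fine instances. The threshold for general divisible instances lies between $2$ and $9.21$ and remains open.

\end{document}
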